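\documentclass[a4paper,12pt]{amsart}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\g}{\gamma}
\newcommand{\vg}{\varphi_\gamma}
\newcommand{\beg}{\beta^\varepsilon}
\newcommand{\est}{\beta_n^\lambda}
\newcommand{\pen}{p_\varepsilon}

\title[Consistency of elastic-net regularization]{A Short Proof of the Consistency of Elastic-Net Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Mol, De Vito and Rosasco studied elastic-net regularization for random-design regression with vector-valued outputs and an infinite dictionary. Their main theorem states that the estimated coefficients converge with probability one to the elastic-net representation of the regression function. We give a short proof, based on one midpoint comparison and one fourth-moment computation. It needs no optimality conditions, no splitting into sample and approximation errors, and no exponential concentration inequality. It covers the whole stated range of regularization parameters, part of which the original argument does not reach, and it asks only for a fourth moment of the noise.
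\end{abstract}

\maketitle

\section{Introduction}

In supervised learning one observes independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a random pair $(X,Y)$ and wants to estimate the regression function $f^*(x)=\E[Y\mid X=x]$. Given a countable {\em dictionary} of {\em features} $(\vg)_{\g\in\Gamma}$, one looks for an estimate of the form $f_\be=\sum_\g\be_\g\vg$, with $\be$ in $\ell_2=\ell_2(\Gamma)$. For variable selection the coefficients matter as much as the function, and when the features are linearly dependent the function does not determine them. The elastic net of Zou and Hastie \cite{ZH} chooses among them by penalizing both an $\ell_1$-norm and the squared $\ell_2$-norm. We use its formulation by De Mol, De Vito and Rosasco \cite{DDR}.

\begin{defi}\label{def}
Fix weights $w_\g\geq0$ and $\eps>0$, and set
\[
\pen(\be)=\sum_{\g\in\Gamma}\bigl(w_\g|\be_\g|+\eps\be_\g^2\bigr)\in[0,\infty].
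\]
For $\la>0$, the {\em elastic-net estimator} $\est$ is the minimizer on $\ell_2$ of
\[
\mathcal E_n^\la(\be)=\frac1n\sum_{i=1}^n|Y_i-f_\be(X_i)|^2+\la\pen(\be).
\]
The {\em elastic-net representation} $\beg$ is the minimizer of $\pen$ on the set $\mathcal B$ of all $\be\in\ell_2$ such that $f_\be(X)=f^*(X)$ almost surely.
\end{defi}

The main result of \cite{DDR}, Theorem~2 there, states that $\|\be_n^{\la_n}-\beg\|_2\to0$ with probability one if
\begin{equation}\label{original}
\la_n\to0\qquad\text{and}\qquad n\la_n^2-2\log n\to+\infty,
\end{equation}
and that the second condition can be dropped when the spectra of the Gram matrices of the features are bounded away from zero. The proof goes through a third vector $\be^\la$, the minimizer of the penalized expected risk. By subdifferential calculus, $\est$ and $\be^\la$ are written as fixed points of soft-thresholding contractions. Their distance is then bounded by means of Pinelis' exponential inequality in Hilbert spaces. A separate argument shows that $\be^\la\to\beg$, first weakly and then in norm. Combettes, Salzo and Villa \cite{CSV} treat more general penalties, for bounded scalar outputs and under the stronger condition $\la_n\sqrt n/\log n\to\infty$. They too work with $\be^\la$, subgradients and an exponential inequality.

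The proof below uses none of these tools. We only write that $\mathcal E_n^\la$ is no larger at $\est$ than at the {\em midpoint} of $\est$ and $\beg$. The resulting inequality shows that the estimators are bounded and that their weak limit points lie in $\mathcal B$, where the penalty is at least $\pen(\beg)$. Once this is known, the same inequality gives convergence in norm. Probability enters through a single strong law, which we prove in a few lines. Beyond basic measure theory we rely on two textbook facts: bounded sequences in $\ell_2$ have weakly convergent subsequences, and Doob's maximal inequality. The latter also closes a gap in the last step of the proof in \cite{DDR}, see Remark~\ref{gap}.

The ingredients are classical, and our contribution is to show that they suffice for this theorem. Comparing a regularized solution with the exact one and passing to weak limits is the standard method for inverse problems \cite[Section 4.1]{DDD}. It is applied to $\be^\la$ in \cite[Proposition 8]{DDR}, and to the elastic net with a fixed operator and deterministic noise by Jin, Lorenz and Schiffler \cite[Theorem 2.7]{JLS}. These two arguments are the closest to ours; each ends with an additional step from weak to norm convergence. Direct comparison has also been used for random operators \cite{J} and, with concentration bounds, for the $\ell_1$-penalty in random design \cite{RBHR}. Gaining a quadratic term from convexity is a familiar device for oracle inequalities \cite[Proposition 3.2]{BLT}, and a midpoint inequality is used for the approximation error in \cite[Proposition 3.2]{CSV}. In finite dimension, almost sure consistency under fourth moments is proved in \cite[Proposition 2]{FGMP} for $n\la_n^2/\log\log n\to\infty$.

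Section~\ref{setting} lists the assumptions and Section~\ref{minimization} contains the midpoint comparison. In Section~\ref{probability} we prove the strong law and the theorem, and we add a short proof of the companion result of \cite{DDR} on prediction.

\section{Mathematical setting}\label{setting}

\subsection{Notation and assumptions}
The input space $\X$ is a measurable space. The output space $\Y$ is a real separable Hilbert space with norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$. The pairs $(X_i,Y_i)_{i\geq1}$ are independent copies of $(X,Y)$. For $f:\X\to\Y$ we write
\[
\|f\|_P^2=\E|f(X)|^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n|f(X_i)|^2 .
\]

\begin{assumption}\label{features}
The features $\vg:\X\to\Y$ are measurable, and there is a constant $\kappa$ such that $\sum_\g|\vg(x)|^2\leq\kappa$ for all $x\in\X$.
\end{assumption}

By the Cauchy--Schwarz inequality, the series $f_\be(x)$ converges absolutely and $|f_\be(x)|\leq\sqrt\kappa\,\|\be\|_2$.

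\begin{assumption}\label{model}
We have $Y=f^*(X)+W$, where $f^*=f_{\be^*}$ for some $\be^*\in\ell_2$ with $\pen(\be^*)<\infty$, and where $\E[W\mid X]=0$ and $\E|W|^4<\infty$.
\end{assumption}

The noise condition of \cite{DDR} is $\E[e^{|W|/L}-|W|/L-1\mid X]\leq\sigma^2/(2L^2)$. It is stronger than ours, since it gives $\E|W|^4\leq12\sigma^2L^2$.

\subsection{Two empirical means defined by the features}
Let $W_i=Y_i-f^*(X_i)$. The vectors $Z_i=(\langle W_i,\vg(X_i)\rangle)_\g\in\ell_2$ are i.i.d., have mean zero and satisfy $\|Z_i\|_2\leq\sqrt\kappa\,|W_i|$. Their average $\xi_n=\frac1n\sum_{i\leq n}Z_i$ satisfies
\begin{equation}\label{xi}
\langle\xi_n,h\rangle_2=\frac1n\sum_{i=1}^n\langle W_i,f_h(X_i)\rangle\qquad\text{for all }h\in\ell_2 .
\end{equation}

The Gram matrix $G(x)=(\langle\vg(x),\varphi_{\g'}(x)\rangle)_{\g,\g'}$ is a vector of norm at most $\kappa$ in $\ell_2(\Gamma\times\Gamma)$. Let $\Delta_n$ be the norm of $\frac1n\sum_{i\leq n}G(X_i)-\E G(X)$ in that space. Since $|f_h(x)|^2=\sum_{\g,\g'}G(x)_{\g\g'}h_\g h_{\g'}$, the Cauchy--Schwarz inequality gives
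\begin{equation}\label{gram}
\bigl|\,\|f_h\|_n^2-\|f_h\|_P^2\,\bigr|\leq\Delta_n\|h\|_2^2\qquad\text{for all }h\in\ell_2 .
\end{equation}

\section{Minimizers of the elastic-net functional}\label{minimization}

The triangle inequality for the $\ell_1$-term and the parallelogram law for the $\ell_2$-term give
\begin{equation}\label{mid}
\pen\Bigl(\frac{\be+\be'}2\Bigr)\leq\frac{\pen(\be)+\pen(\be')}2-\frac\eps4\|\be-\be'\|_2^2 .
\end{equation}
By Fatou's lemma, $\pen$ is lower semicontinuous along weakly convergent sequences. The same is true of the empirical risk and of $\be\mapsto\|f_\be-f^*\|_P$, which are convex and continuous.

It follows that Definition~\ref{def} makes sense. Both infima are finite, and minimizing sequences are bounded because $\pen(\be)\geq\eps\|\be\|_2^2$. Their weak limit points are minimizers, and \eqref{mid} gives uniqueness. From now on we discard a null set, so that $Y_i=f_{\beg}(X_i)+W_i$ for every $i$.

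\begin{lemma}\label{basic}
For all $n$ and $\la>0$, the error $h=\est-\beg$ satisfies
\begin{equation}\label{key}
3\|f_h\|_n^2+\eps\la\|h\|_2^2\leq4\|\xi_n\|_2\|h\|_2+2\la\bigl(\pen(\beg)-\pen(\est)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{xi}, the empirical risk at $\beg+th$ equals $t^2\|f_h\|_n^2-2t\langle\xi_n,h\rangle_2$ plus a term independent of $t$. Hence $\mathcal E_n^\la(\beg+h)\leq\mathcal E_n^\la(\beg+h/2)$ and \eqref{mid} yield
\begin{multline*}
\|f_h\|_n^2-2\langle\xi_n,h\rangle_2+\la\pen(\est)\\
\leq\frac14\|f_h\|_n^2-\langle\xi_n,h\rangle_2+\frac\la2\bigl(\pen(\beg)+\pen(\est)\bigr)-\frac{\eps\la}4\|h\|_2^2 .
\end{multline*}
All terms are finite. Multiply by $4$, rearrange and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Probabilistic estimates and consistency}\label{probability}

\subsection{A strong law}
Doob's inequality \cite[Chapter 14]{W} states that a nonnegative submartingale $(M_n)$ satisfies $\Pb[\max_{n\leq N}M_n\geq t]\leq\E M_N/t$ for $t>0$. We combine it with Cantelli's fourth-moment computation and the usual dyadic blocks to obtain a weak form of the law of the iterated logarithm.

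\begin{lemma}\label{law}
Let $U_1,U_2,\ldots$ be i.i.d. zero-mean random vectors in a real separable Hilbert space, with $m=\E\|U_1\|^4<\infty$. Then $S_n=U_1+\cdots+U_n$ satisfies $\|S_n\|=o(\sqrt{n\log n})$ with probability one.
\end{lemma}

\begin{proof}
In the expansion $\|S_N\|^4=\sum_{i,j,k,l}\langle U_i,U_j\rangle\langle U_k,U_l\rangle$, a term has mean zero if some index occurs exactly once. At most $3N^2$ terms remain, each of mean at most $m$ by H\"older's inequality. Thus $\E\|S_N\|^4\leq3mN^2$. By Jensen's inequality $\|S_n\|^4$ is a submartingale, so
\[
\Pb\Bigl[\max_{n\leq2^r}\|S_n\|^4\geq4^rr^{3/2}\Bigr]\leq3m\,r^{-3/2},\qquad r=1,2,\ldots
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Choosing $r$ with $2^{r-1}<n\leq2^r$, we get $\|S_n\|^4=O(n^2(\log n)^{3/2})$, which is $o((n\log n)^2)$.
\end{proof}

Applying the lemma to $Z_i$ and to $G(X_i)-\E G(X)$, we find that
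\begin{equation}\label{event}
\|\xi_n\|_2+\Delta_n=o\Bigl(\sqrt{\tfrac{\log n}n}\,\Bigr)\qquad\text{with probability one.}
\end{equation}

\subsection{Consistency for variable selection}
We can now prove the main theorem.

\begin{theo}\label{main}
Let Assumptions~\ref{features} and~\ref{model} hold and let $\la_n>0$ tend to zero. Suppose that either
\begin{enumerate}
\item[(a)] $\liminf_{n\to\infty}n\la_n^2/\log n>0$, or
\item[(b)] there is $\kappa_0>0$ such that $\|f_\be\|_P^2\geq\kappa_0\|\be\|_2^2$ for all $\be\in\ell_2$.
\end{enumerate}
Then $\lim_{n\to\infty}\|\be_n^{\la_n}-\beg\|_2=0$ with probability one.
\end{theo}

\begin{proof}
Fix a sample for which \eqref{event} holds, and write $\be_n=\be_n^{\la_n}$ and $h_n=\be_n-\beg$.

In case (a) we have $\|\xi_n\|_2/\la_n\to0$, so that \eqref{key}, divided by $\la_n$, reads
\begin{equation}\label{final}
\frac3{\la_n}\|f_{h_n}\|_n^2+\eps\|h_n\|_2^2\leq o(1)\,\|h_n\|_2+2\bigl(\pen(\beg)-\pen(\be_n)\bigr).
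\end{equation}
Since $\pen(\be_n)\geq0$, this shows first that $(h_n)$ is bounded and then that $\|f_{h_n}\|_n^2=O(\la_n)$. By \eqref{gram},
\[
\|f_{\be_n}-f^*\|_P^2=\|f_{h_n}\|_P^2\leq\|f_{h_n}\|_n^2+\Delta_n\|h_n\|_2^2\to0 .
\]
Take a subsequence along which $\pen(\be_n)$ tends to its lower limit and $\be_n$ converges weakly, say to $\bar\be$. By lower semicontinuity, $\bar\be\in\mathcal B$ and
\[
\liminf_{n\to\infty}\pen(\be_n)\geq\pen(\bar\be)\geq\pen(\beg).
\]
So the right-hand side of \eqref{final} has upper limit at most zero, and $\|h_n\|_2\to0$.

In case (b), as soon as $\Delta_n\leq2\kappa_0/3$, \eqref{gram} and \eqref{key} give
\[
\kappa_0\|h_n\|_2^2\leq3\|f_{h_n}\|_n^2\leq4\|\xi_n\|_2\|h_n\|_2+2\la_n\pen(\beg).
\]
Since $\|\xi_n\|_2$ and $\la_n$ tend to zero, so does $\|h_n\|_2$.
\end{proof}

Theorem~\ref{main} contains both parts of \cite[Theorem 2]{DDR}. Indeed, \eqref{original} implies (a). The hypothesis $\kappa_0>0$ of \cite{DDR} consists of (b) together with the same bound for $\|f_\be\|_n^2$, which we do not need.

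\begin{remark}\label{gap}
The proof in \cite{DDR} sums a tail bound over all $n$. It requires the series $\sum_n\exp(-n\la_n^2\eta^2/D^2)$ to converge for every $\eta>0$, where $D$ is a fixed constant. This does not follow from \eqref{original}: for $n\la_n^2=3\log n$ the series diverges whenever $3\eta^2\leq D^2$. That step is valid if $n\la_n^2/\log n\to\infty$, and in particular under the condition $\la_n\sqrt n-2\log n\to\infty$ given in the introduction of \cite{DDR}. Theorem~\ref{main} shows that the statement is correct under \eqref{original} as well.
\end{remark}

\begin{remark}
The event \eqref{event} does not involve $\la_n$, which may therefore depend on the data, provided the hypotheses hold almost surely. Case (b) also holds for $\eps=0$, with the same proof. There $\mathcal B=\{\be^*\}$, and $\est$ is well defined once $\Delta_n<\kappa_0$, because the empirical risk is then strictly convex and coercive.
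\end{remark}

\subsection{Consistency for prediction}
Theorem~\ref{main} implies that $\|f_{\be_n}-f^*\|_P\to0$ almost surely. According to \cite[Theorem 3]{DDR}, this remains true for a bounded $f^*$ with no representation on the dictionary, if the span of the features is dense. That result also follows quickly from Lemma~\ref{law}.

\begin{theo}
Let Assumption~\ref{features} hold, let $\E|Y|^4<\infty$, and let the regression function $f^*$ belong to the $\|\cdot\|_P$-closure of the span of the features. If $\la_n\to0$ and {\rm(a)} holds, then $\be_n=\be_n^{\la_n}$ satisfies $\|f_{\be_n}-f^*\|_P\to0$ with probability one.
\end{theo}

\begin{proof}
Set
\begin{align*}
R(\be)&=\|f_\be\|_P^2-2\,\E\langle Y,f_\be(X)\rangle=\|f_\be-f^*\|_P^2-\|f^*\|_P^2,\\
R_n(\be)&=\|f_\be\|_n^2-\frac2n\sum_{i=1}^n\langle Y_i,f_\be(X_i)\rangle,
\end{align*}
so that $\be_n$ minimizes $R_n+\la_n\pen$. Apply Lemma~\ref{law}, after centering, to $G(X_i)$ and to $(\langle Y_i,\vg(X_i)\rangle)_\g$. Almost surely, for all large $n$ and uniformly in $\be$,
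\[
|R_n(\be)-R(\be)|\leq o(\la_n)\bigl(\|\be\|_2^2+\|\be\|_2\bigr)\leq\la_n\bigl(1+\pen(\be)\bigr).
\]
Hence, for every finitely supported $\be$,
\begin{align*}
R(\be_n)&\leq R_n(\be_n)+\la_n\bigl(1+\pen(\be_n)\bigr)\\
&\leq R_n(\be)+\la_n\bigl(1+\pen(\be)\bigr)\leq R(\be)+2\la_n\bigl(1+\pen(\be)\bigr).
\end{align*}
Thus $\limsup_n\|f_{\be_n}-f^*\|_P\leq\|f_\be-f^*\|_P$, and the right-hand side can be made arbitrarily small.
\end{proof}

\end{document}
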